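\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Instability of adaptive momentum in extended methods]{On the instability of adaptive momentum in stochastic extended iterative methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive heavy ball method of Zeng, Han, Su and Xie for least squares feeds an auxiliary sequence into a Kaczmarz-type iteration. Its momentum formula is derived for an exact auxiliary sequence. We ask whether the method tolerates small errors in that sequence, and show that it does not. For every matrix of rank at least two that lacks full row rank, errors of arbitrarily small total size can make the iterates unbounded almost surely. Matrices of full row rank, for which no auxiliary sequence is needed, are stable. With single-row sampling, a deterministic error sequence of alternating sign suffices, and the iterates diverge exponentially at a rate at least proportional to the guaranteed convergence rate of the exact method. The cause is a quantity that the momentum step increases along every sample path. A proximal term restores stability for every matrix, needs no further access to the matrix, and changes the convergence factor by an arbitrarily small amount.
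\end{abstract}

\maketitle

\section{Introduction}

Given $A\in\R^{m\times n}$ and $b\in\R^m$, we are interested in the minimum norm solution $x^*=A^\dagger b$ of the least-squares problem
\[
\min_{x\in\R^n}\|Ax-b\|^2 .
\]
The randomized Kaczmarz (RK) method \cite{SV} reads one row of $A$ per step. If the residual $z^*=b-Ax^*$ is nonzero, it reaches only a neighborhood of $x^*$ \cite{Needell}. The randomized extended Kaczmarz (REK) method \cite{ZF} therefore runs two iterations. The first produces vectors $z^k\to z^*$, and the second takes Kaczmarz steps for the changing systems $Ax=b-z^k$.

Zeng, Han, Su and Xie \cite{ZHSX} added adaptive heavy ball momentum (HBM) to both iterations, which they call Stage I and Stage II. In Stage II, the step-size and the momentum parameter minimize the distance to the moving target $A^\dagger(b-z^{k+1})$. The target is unknown. To get around this, the method stores a vector $h^k$ with $A^\top h^k=x^k-x^{k-1}$ and uses the identity
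\begin{equation}\label{identity}
\ip{x^k-x^{k-1}}{x^k-A^\dagger(b-z^{k+1})}=\ip{h^k}{z^{k+1}-z^k}.
\end{equation}
The resulting method has no parameters to tune and converges linearly for every $A$ and $b$.

Identity \eqref{identity} relies on $z^{k+1}-z^k$ lying exactly in $\Range(A)$. This fails once $z^k$ has been rounded, compressed, or computed by an inexact solver. For REK such errors are harmless: bounded errors give a convergence horizon, and summable errors do not affect the limit. It is natural to ask whether the same is true with adaptive momentum. In this paper, we show that it is false for every matrix of rank at least two that admits an inconsistent system, and we show how to repair the method.

\subsection{Our contributions}

The results below hold under the sampling conditions of Assumption \ref{ass}.

\begin{itemize}
\item[1.] Let $2\le\rank(A)<m$ and let rows be sampled one at a time. We prove that errors of alternating sign in any direction outside $\Range(A)$ make Stage II diverge almost surely, with
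\[
\liminf_{k\to\infty}\frac1k\log\|x^k-x^*\|^2\ge\gamma\log\frac32 .
\]
Here $1-\gamma$ is the convergence factor of Stage II established in \cite{ZHSX}. The errors may be arbitrarily small and may decay like $e^{-\sqrt k}$. An exponentially small generic term is added to them to exclude exact degeneracies (Theorem \ref{thm-alt}). The divergence extends to block sampling under a condition of phase retrieval type.

\item[2.] For arbitrary sampling spaces and $\rank(A)\ge2$, we prove that the method converges under all summable errors if and only if $A$ has full row rank (Theorem \ref{thm-all} and Corollary \ref{cor}). In this result the errors may depend on the past iterates.

\item[3.] We show that penalizing $\|h^{k+1}\|^2$ in the choice of the parameters gives a convergence horizon for every matrix (Theorem \ref{thm-prox}). As the penalty tends to zero, the asymptotic convergence factor tends to that of \cite{ZHSX}. The sampling space need not be finite.
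\end{itemize}

\subsection{Related work}

\subsubsection{Kaczmarz methods with inexact data}
Needell \cite{Needell} bounded the horizon of RK for a noisy right-hand side. Later work treats noise that changes between iterations \cite{CHP}, and Kaczmarz-type methods with noise in both $A$ and $b$ \cite{GW}. Convergence under summable perturbations is a standard property of projection methods \cite{BDHK}. Derezi\'nski, Epperly, Needell and Xue \cite{DENX} study numerical instabilities of the Kaczmarz method and their removal by iterative refinement. The instability found here does not require ill-conditioning, and it leaves no horizon of any size.

\subsubsection{Adaptive momentum}
Minimal-error rules for the momentum were developed for consistent systems in \cite{ASHBM,LW}. There the right-hand side is fixed, so the term on the right of \eqref{identity} does not appear. That term drives the divergence below. Accelerated methods are known to accumulate errors \cite{DGN}. However, a stable linear recurrence with fixed coefficients has a bounded response to bounded errors, whereas here the errors act on the coefficients. We are not aware of an earlier perturbation analysis of the method of \cite{ZHSX}.

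\subsubsection{Regularized steps}
The closest work to our remedy is that of Zhang, Zeng, Wang and Zhang \cite{ZZWZ}. They point out that minimal-error rules need exact data. For a fixed contaminated right-hand side, they minimize an upper bound on the dual function. In this bound the curvature is replaced by $\|A\|^2$, and a multiple of the squared dual step absorbs the noise. They obtain a finite horizon. We use the same kind of penalty, but keep the exact curvature and allow the right-hand side to move. Regularized projections are also used in block Kaczmarz methods \cite{DNRY,GHL}. We do not claim the penalty as a new idea. The main results of this paper are the divergence theorems, which show that Stage II needs a safeguard.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the smallest nonzero singular value. The matrix $I_{:,\mathcal J}$ consists of the columns of the identity indexed by $\mathcal J$. Throughout, $x^*=A^\dagger b$, $z^*=b-Ax^*$ and $e^k=x^k-x^*$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration number and may change from line to line. Logarithms are natural.

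\subsection{Organization}
Section \ref{sec-model} describes the method with errors. Section \ref{sec-div} states the divergence results, and Section \ref{sec-prox} presents the stabilized method. Section \ref{sec-ex} works through a small example, and Section \ref{sec-end} discusses the scope of the results. The longer proofs are in the appendix.

\section{The extended method with an inexact auxiliary sequence}\label{sec-model}

\subsection{The iteration}
We need only the following facts about Stage I, which are established in \cite[Section 4.1 and Appendix]{ZHSX}. Its iterates satisfy $z^k\in b+\Range(A)$, the distance $\|z^k-z^*\|$ is nonincreasing, and
\begin{equation}\label{stageI}
\E\|z^k-z^*\|^2\le\rho_z^k\|z^0-z^*\|^2\qquad\text{for some }\rho_z<1 .
\end{equation}
Stage II uses i.i.d.\ sampling matrices $S_0,S_1,\dots$ with $m$ rows, drawn from a set $\Omega$ independently of Stage I.

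\begin{assumption}\label{ass}
The set $\Omega$ is finite, each $S\in\Omega$ has probability at least $\pi_0>0$ and satisfies $A^\top S\ne0$, and $M:=\E[SS^\top]$ is positive definite.
\end{assumption}

This is the assumption on $\Omega$ in \cite{ZHSX}, together with the requirement that the following positive definite matrix be defined. We set
\[
H:=\E\left[\frac{SS^\top}{\|A^\top S\|^2}\right],\qquad \gamma:=\sigma_{\min}^2(H^{1/2}A).
\]
By \cite[Theorem 4.1]{ZHSX}, the exact method satisfies $\E\|e^k\|^2=O\big(k\max\{\rho_z,1-\gamma\}^k\big)$.

Suppose now that Stage II receives $\tilde z^k=z^k-\zeta^k$ in place of $z^k$, and is otherwise executed exactly. Its right-hand sides are
\[
b^k:=b-\tilde z^k=Ax^*-(z^k-z^*)+\zeta^k .
\]
Let $\mathcal F_k$ be generated by $S_i$ for $i<k$ and by $z^i,\zeta^i$ for $i\le k+1$. Write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. We call the errors \emph{admissible} if $S_k$ is independent of $\mathcal F_k$ for every $k$. Thus an error cannot depend on a sample that has not yet been drawn.

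\begin{algorithm}[ht]
\caption{Stage II of \cite{ZHSX} with input $\tilde z^k$}\label{alg1}
Start from $x^0\in\Range(A^\top)$, $d^0=0$, $h^0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item[1:] Draw $S_k$. With $r^k=Ax^k-b^{k+1}$, compute
\[
u^k=S_k^\top r^k,\quad s^k=S_ku^k,\quad q^k=A^\top s^k,\quad t_k=\ip{h^k}{\tilde z^{k+1}-\tilde z^k}.
\]
\item[2:] If $\Delta_k:=\|q^k\|^2\|d^k\|^2-\ip{q^k}{d^k}^2\ne0$, take a \emph{momentum step}:
\[
\alpha_k=\frac{\|u^k\|^2\|d^k\|^2-\ip{q^k}{d^k}t_k}{\Delta_k},\qquad
\beta_k=\frac{\|u^k\|^2\ip{q^k}{d^k}-\|q^k\|^2t_k}{\Delta_k}.
\]
Otherwise take a \emph{plain step}: $\beta_k=0$ and $\alpha_k=\|u^k\|^2/\|q^k\|^2$, with $\alpha_k=0$ if the denominator vanishes.
\item[3:] Set $d^{k+1}=-\alpha_kq^k+\beta_kd^k$, $\ h^{k+1}=-\alpha_ks^k+\beta_kh^k$, $\ x^{k+1}=x^k+d^{k+1}$.
\end{enumerate}
\end{algorithm}

With errors, the steps of Algorithm \ref{alg1} need no longer be projections of a target, but they still satisfy a Galerkin condition. Let $U_k=\Span\{s^k,h^k\}$ for a momentum step, $U_k=\Span\{s^k\}$ for a plain step with $q^k\neq0$, and $U_k=\{0\}$ if $q^k=0$.

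\begin{lemma}\label{lem-gal}
For all errors and all $k\ge0$, we have $d^{k+1}=A^\top h^{k+1}$, $h^{k+1}\in U_k$, and
\begin{equation}\label{gal}
\ip{h}{Ax^{k+1}-b^{k+1}}=0\qquad\text{for all }h\in U_k .
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from the updates. By induction, $\ip{h^k}{Ax^k-b^k}=0$, so $t_k=\ip{h^k}{r^k}$. For $h=s^k$ and $h=h^k$, condition \eqref{gal} reads
\[
\|u^k\|^2-\alpha_k\|q^k\|^2+\beta_k\ip{q^k}{d^k}=0,\qquad
t_k-\alpha_k\ip{q^k}{d^k}+\beta_k\|d^k\|^2=0 .
\]
A momentum step solves both equations. A plain step with $q^k\ne0$ solves the first.
\end{proof}

\subsection{Two cases in which errors are harmless}

\begin{proposition}\label{prop-safe}
Let Assumption \ref{ass} hold and let the errors be admissible. Suppose that either {\rm(i)} $b^{k+1}\in\Range(A)$, or {\rm(ii)} only plain steps are allowed and every $A^\top S$ has full column rank. Then
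\begin{equation}\label{safe}
\E_k\|e^{k+1}\|^2\le(1-\gamma/4)\|e^k\|^2+C\|b^{k+1}-Ax^*\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\nu=b^{k+1}-Ax^*$, $h=h^{k+1}$ and $d=d^{k+1}$. In case (i), $\ip h\nu=\ip d{A^\dagger\nu}$. In case (ii), $\|h\|\le C\|d\|$. Since $\ip d{e^{k+1}}=\ip h\nu$ by \eqref{gal}, both cases give
\[
\|e^{k+1}\|^2=\|e^k\|^2-\|d\|^2+2\ip h\nu\le\|e^k\|^2-\tfrac12\|d\|^2+C\|\nu\|^2 .
\]
Also, $q^k=0$ implies $u^k=0$. In case (i) this follows from $\|u^k\|^2=\ip{q^k}{A^\dagger r^k}$, and in case (ii) from injectivity. Hence $\ip{q^k}d=-\|u^k\|^2$, and so $\|d\|\ge\|u^k\|/\|A^\top S_k\|$. As $e^k\in\Range(A^\top)$,
\[
\E_k\|d\|^2\ge\|H^{1/2}(Ae^k-\nu)\|^2\ge\tfrac\gamma2\|e^k\|^2-\|H\|\|\nu\|^2 .\qedhere
\]
\end{proof}

We will use the Robbins--Siegmund theorem \cite{RS} in the following form. If $Y_k,D_k,Q_k\ge0$ are adapted and $\E_kY_{k+1}\le Y_k-D_k+Q_k$, then, almost surely on $\{\sum Q_k<\infty\}$, the sequence $Y_k$ converges and $\sum D_k<\infty$.

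Consequently, if \eqref{safe} holds for all $k$, then square-summable errors give $x^k\to x^*$ almost surely, and errors bounded by $\varepsilon$ give $\limsup\E\|e^k\|^2\le C\varepsilon^2$. Case (i) covers matrices of full row rank. Case (ii) covers the momentum-free method with single rows or with blocks of independent rows.

\section{Divergence of the method with adaptive HBM}\label{sec-div}

\subsection{Errors of alternating sign}

To see the mechanism, suppose that $b^k=Ax^*+(-1)^kg$. In a momentum step, \eqref{gal} gives
\[
\ip{d^k}{e^{k+1}}=(-1)^{k+1}\ip{h^k}g=-\ip{d^k}{e^k}.
\]
So the step first reflects the error across the hyperplane orthogonal to $d^k$. It then adds a correction $w$, orthogonal to $d^k$, in order to satisfy the sampled equation. For a vector $e$ and a unit vector $p$, define
\[
F(e,p):=2\ip pe^2-\|e\|^2,\qquad\text{so that}\quad|F(e,p)|\le\|e\|^2 .
\]
The next lemma, with $\tau=0$, shows that every nonzero correction increases $F$.

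\begin{lemma}\label{lem-refl}
Let $p$ be a unit vector, $\delta=\ip pe$, $\tau\in\R$ and $w\perp p$. Suppose that $e'=e-2\delta p+\tau p+w$ differs from $e$, and let $p'=(e'-e)/\|e'-e\|$. Then
\[
F(e',p')\ge F(e,p)+\tfrac12\|w\|^2-2\delta\tau .
\]
\end{lemma}

\begin{proof}
We have $F(e',p')=\|e'\|^2-2D^2$, where $D$ is the distance from the origin to the line through $e$ and $e'$. This line contains $(e+e')/2$. With $f=e-\delta p$, it follows that
\begin{align*}
F(e',p')&\ge\|e'\|^2-\tfrac12\|e+e'\|^2
=(\tau-\delta)^2+\|f+w\|^2-\tfrac12\tau^2-\tfrac12\|2f+w\|^2\\
&=\delta^2-\|f\|^2+\tfrac12\|w\|^2-2\delta\tau+\tfrac12\tau^2 .
\end{align*}
Finally, $\delta^2-\|f\|^2=F(e,p)$.
\end{proof}

For single rows, the correction is at least as long as a Kaczmarz step. While $F$ is negative, the corrections push it toward zero. If $g\notin\Range(A)$, they cannot die out, so $F$ crosses zero and then grows geometrically. For blocks we need a condition that keeps the corrections from vanishing. We say that $\Omega$ \emph{separates} a subspace $V\subset\R^m$ if, for all nonzero $v,\tilde v\in V$, some $S\in\Omega$ satisfies $\ip{S^\top v}{S^\top\tilde v}\ne0$.

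\begin{theorem}\label{thm-alt}
Let Assumption \ref{ass} hold, $\rank(A)\ge2$ and $g\notin\Range(A)$. Suppose that
\begin{itemize}
\item[(a)] every $S\in\Omega$ has one column, or
\item[(b)] $\Omega$ separates $V:=\Range(A)+\Span\{g\}$.
\end{itemize}
Let $\{\xi_k\}$ be a bounded sequence of nonzero numbers with
\begin{equation}\label{xi}
\xi_{k+1}/\xi_k=-1+o(1/\log^2k).
\end{equation}
Run Algorithm \ref{alg1}, for any $b$ and any initial points, with admissible errors
\[
\zeta^k=\xi_kg+Aa^k,\qquad a^k\in\Range(A^\top),\quad\limsup_{k\to\infty}\|a^k\|^{1/k}<1\ \text{ almost surely}.
\]
Let $\mathcal E$ be the event that only finitely many steps are plain.
\begin{itemize}
\item[(i)] Almost surely on $\mathcal E$,
\begin{equation}\label{rate}
\liminf_{k\to\infty}\frac1k\log\|x^k-x^*\|^2\ge\gamma_*\log\frac32 .
\end{equation}
In case {\rm(a)}, $\gamma_*=\gamma$. In case {\rm(b)}, $\gamma_*>0$ depends only on $A$, $g$ and the sampling distribution.
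\item[(ii)] If the $a^k$ are independent of one another and of the sampling in both stages, and have densities on $\Range(A^\top)$, then $\mathcal E$ has probability one.
\end{itemize}
\end{theorem}

\begin{remark}[Deterministic errors]
Condition \eqref{xi} holds for $\xi_k=(-1)^k\varepsilon$ and for $\xi_k=(-1)^k\varepsilon e^{-\sqrt k}$. Take the second choice, and let $a^k$ be uniform on the ball of radius $\varepsilon2^{-k}$ in $\Range(A^\top)$. By Fubini's theorem, almost every realization of $\{a^k\}$ gives a deterministic error sequence for which \eqref{rate} holds almost surely. Its total size is $O(\varepsilon)$, and $\tilde z^k\to z^*$ faster than any power of $1/k$.
\end{remark}

\begin{remark}[REK sampling]
If row $i$ is drawn with probability $\|A_{i,:}\|^2/\|A\|_F^2$, then $\gamma=\sigma_{\min}^2(A)/\|A\|_F^2$. So better conditioning gives a larger guaranteed rate of divergence. The proof makes no use of small values of the denominator $\Delta_k$.
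\end{remark}

\begin{remark}[Relative errors]
If $Ax=b$ is inconsistent, part (i) applies to $\tilde z^k=(1-(-1)^k\varepsilon)z^k$ for every $\varepsilon>0$. Indeed, take $g=z^*$, $\xi_k=(-1)^k\varepsilon$ and $a^k=\xi_kA^\dagger(z^k-z^*)$.
\end{remark}

By polarization, $\Omega$ separates $V$ exactly when the norms $\|S^\top v\|$ determine each $v\in V$ up to sign. This is the injectivity condition of real phase retrieval. The following proposition uses the standard arguments of that subject; see \cite{BCE}.

\begin{proposition}\label{prop-sep}
Let $G=[A,\ g]\in\R^{m\times(n+1)}$, and let $\Omega$ consist of nonzero multiples of matrices $I_{:,\mathcal J}$.
\begin{itemize}
\item[(i)] Suppose that $\mathcal J$ ranges over all subsets of one fixed size less than $m$. If $m\ge2n+1$ and every $n+1$ rows of $G$ are independent, then $\Omega$ separates $\Range(G)$.
\item[(ii)] Suppose that $\mathcal J$ ranges over a partition into $\ell\ge2n+1$ blocks. Then $\Omega$ separates $\Range(G)$ for Lebesgue almost every $G$.
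\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that $\sum_{i\in\mathcal J}v_i\tilde v_i=0$ for every $\mathcal J$. Exchanging one index shows that the products $v_i\tilde v_i$ are all equal, so they all vanish. One of $v,\tilde v$ then has at least $n+1$ zero entries, and is therefore zero.

(ii) Consider the triples $(G,y,\tilde y)$, with unit vectors $y,\tilde y\in\R^{n+1}$, such that $\ip{G_{\mathcal J,:}y}{G_{\mathcal J,:}\tilde y}=0$ for every block. For fixed $y,\tilde y$, these are $\ell$ nontrivial polynomial equations in disjoint sets of variables. The triples thus form a semialgebraic set of dimension at most $2n+m(n+1)-\ell<m(n+1)$. Its projection to the space of matrices $G$ has measure zero.
\end{proof}

\subsection{General sampling spaces}

If the errors may depend on the past, no separation condition is needed.

\begin{theorem}\label{thm-all}
Let Assumption \ref{ass} hold and let $2\le\rank(A)<m$. There is $\kappa>0$, depending only on $A$ and the sampling distribution, with the following property. For every $b$, all initial points and every $\varepsilon>0$, there are admissible errors with $\sum_k\|\zeta^k\|\le\varepsilon$ for which Algorithm \ref{alg1} satisfies
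\[
\limsup_{k\to\infty}\frac1k\log\|x^k-x^*\|\ge\kappa\qquad\text{almost surely}.
\]
\end{theorem}

Together with Proposition \ref{prop-safe}(i), this characterizes the stable matrices.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and let $\rank(A)\ge2$. Algorithm \ref{alg1} converges almost surely to $x^*$ for every admissible summable error sequence if and only if $\rank(A)=m$.
\end{corollary}

When $\rank(A)=m$, every system $Ax=b$ is consistent. So the method is stable exactly for those matrices that never need Stage I.

\section{A stable extended method with adaptive HBM}\label{sec-prox}

An error enters the step through its inner product with $h^{k+1}$. Algorithm \ref{alg1} controls $A^\top h^{k+1}$, but it does not control the component of $h^{k+1}$ in $\Null(A^\top)$. We therefore fix $\mu>0$ and take
\begin{equation}\label{prox}
h^{k+1}=\operatorname*{arg\,min}_{h\in U_k}\Big\{\tfrac12\|A^\top h\|^2+\ip h{r^k}+\tfrac\mu2\|h\|^2\Big\},\qquad x^{k+1}=x^k+A^\top h^{k+1}.
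\end{equation}
Here $U_k=\Span\{s^k,h^k\}$ if these two vectors are independent, and $U_k=\Span\{s^k\}$ otherwise. Optimality at the previous step gives $\ip{h^k}{Ax^k-b^k}=-\mu\|h^k\|^2$. Hence $\ip{h^k}{r^k}=t_k-\mu\|h^k\|^2$, and the full residual is not needed. Solving the normal equations of \eqref{prox} gives Algorithm \ref{alg2}, which costs three more inner products per step.

\begin{algorithm}[ht]
\caption{Stage II with a proximal term}\label{alg2}
Fix $\mu>0$. Run Algorithm \ref{alg1} with the following replacements throughout Step 2:
\begin{align*}
\|q^k\|^2&\ \to\ \|q^k\|^2+\mu\|s^k\|^2, & \ip{q^k}{d^k}&\ \to\ \ip{q^k}{d^k}+\mu\ip{s^k}{h^k},\\
\|d^k\|^2&\ \to\ \|d^k\|^2+\mu\|h^k\|^2, & t_k&\ \to\ t_k-\mu\|h^k\|^2 .
\end{align*}
\end{algorithm}

\subsection{Convergence analysis}
For any distribution of nonzero sampling matrices, define
\[
H_\mu:=\E\left[\frac{SS^\top}{\|A^\top S\|^2+\mu\|S\|^2}\right],\qquad\gamma_\mu:=\sigma_{\min}^2(H_\mu^{1/2}A).
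\]

\begin{theorem}\label{thm-prox}
Let $A\neq0$ and let $H_\mu$ be positive definite; $\Omega$ may be infinite. For all admissible errors and every $\theta\in(0,1)$, Algorithm \ref{alg2} satisfies
\begin{equation}\label{proxbound}
\E_k\|e^{k+1}\|^2\le\big(1-(1-\theta)\gamma_\mu\big)\|e^k\|^2+\frac{\|\tilde z^{k+1}-z^*\|^2}{\theta\mu}.
\end{equation}
In particular, the following statements hold.
\begin{itemize}
\item[(i)] Without errors, $\limsup_k(\E\|e^k\|^2)^{1/k}\le\max\{\rho_z,1-\gamma_\mu\}$.
\item[(ii)] If $\|\zeta^k\|\le\varepsilon$ for all $k$, then $\limsup_k\E\|e^k\|^2\le4\varepsilon^2/(\mu\gamma_\mu)$.
\item[(iii)] If $\sum_k\|\zeta^k\|^2<\infty$ almost surely, then $x^k\to x^*$ almost surely.
\end{itemize}
\end{theorem}

\begin{remark}
Under Assumption \ref{ass}, suppose that $\mu\le\omega\min_S\|A^\top S\|^2/\|S\|^2$. Then $H_\mu\succeq H/(1+\omega)$, so $\gamma_\mu\ge\gamma/(1+\omega)$. For row or block sampling, it suffices to take $\mu\le\omega\min_i\|A_{i,:}\|^2$. This choice requires no singular values.
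\end{remark}

\begin{remark}
The penalty changes a step appreciably only if $U_k$ contains a vector close to $\Null(A^\top)$. Suppose that $\|h\|\le K\|A^\top h\|$ on $U_k$, and let $\hat d\in A^\top U_k$ be the step defined by \eqref{gal} on the same space. Then $(I+\mu Q)d^{k+1}=\hat d$, where the symmetric operator $Q$ on $A^\top U_k$ is defined by $\ip{QA^\top h}{A^\top h}=\|h\|^2$. Hence $\|d^{k+1}-\hat d\|\le\mu K^2\|\hat d\|$.
\end{remark}

\section{A numerical example}\label{sec-ex}

The following example can be checked by hand. Let
\[
A=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad b=z^0=\begin{bmatrix}1\\1\\-1\end{bmatrix},\qquad x^0=0 .
\]
The condition number of $A$ is $\sqrt3$, and $A^\top b=0$. So both stages start at their solutions, and the exact method never moves. Take $\zeta^k=(-1)^k\varepsilon b$, and suppose that the rows $1,2,3,1,2$ are drawn. Table \ref{tab} lists the iterates and the values $F_k=F(e^k,d^k/\|d^k\|)$, which increase as Lemma \ref{lem-refl} predicts.

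\begin{table}[ht]
\renewcommand\arraystretch{1.3}
\caption{The first five steps. The iterates are exact, and $F_k$ is rounded.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k$&1&2&3&4&5\\ \hline
$x^k/\varepsilon$, no momentum&$(-1,0)$&$(-1,1)$&$(-\frac12,\frac32)$&$(1,\frac32)$&$(1,-1)$\\ \hline
$x^k/\varepsilon$, Algorithm \ref{alg1}&$(-1,0)$&$(1,1)$&$(-4,5)$&$(1,-\frac{35}4)$&$(-\frac{445}{16},-1)$\\ \hline
$F_k/\varepsilon^2$, Algorithm \ref{alg1}&$1$&$1.6$&$37$&$69$&$640$\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec-end}

The term that lets adaptive momentum follow a moving right-hand side also lets it amplify an oscillating inconsistency without bound. We have shown that this happens for every matrix of rank at least two without full row rank, and that a proximal term prevents it.

The divergence theorems concern worst-case errors. They rule out any bound on the iterates in terms of the size of the errors. They do not assert that ordinary rounding produces such errors, and they do not conflict with the exact-arithmetic theory or the experiments of \cite{ZHSX}. Our model uses the same received vectors $\tilde z^k$ in the residual and in $t_k$, and it does not include rounding inside Stage II. Three questions remain open here: the effect of independent random errors, whether the generic term in Theorem \ref{thm-alt}(ii) can be omitted for almost every $g$, and whether deterministic errors suffice in Theorem \ref{thm-all}.

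\section{Appendix. Proof of the main results}

\subsection{Excluding plain steps}

Call $d$ \emph{regular} if $d\ne0$ and $\Span\{d\}\ne\Range(A^\top S)$ for all $S\in\Omega$. Call $S$ \emph{transversal} to $d\neq0$ if $\Range(A^\top S)\not\subset\Span\{d\}$. Every $S\in\Omega$ is transversal to a regular vector. Since $M$ is positive definite, the spaces $\Range(A^\top S)$ together span $\Range(A^\top)$. So if $\rank(A)\ge2$, every $d\ne0$ has at least one transversal $S$.

\begin{lemma}\label{lem-gen}
Fix the history of Algorithm \ref{alg1} up to $x^k$ and a vector $\bar b\in\R^m$. Let $b^{k+1}=\bar b+Aa$. For all $a\in\Range(A^\top)$ outside the zero set of a nonzero polynomial, the following holds for every value of $S_k$. We have $d^{k+1}\ne0$. If $d^k\ne0$ and $S_k$ is transversal to $d^k$, then step $k$ is a momentum step and $d^{k+1}$ is regular.
\end{lemma}

We call such vectors $a$ \emph{generic}.

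\begin{proof}
Since $\Omega$ is finite, it is enough to treat one value $S_k=S$. The matrix $B=A^\top SS^\top A$ is nonzero and has range $\Range(A^\top S)$. We have $q^k=\bar q-Ba$ with $\bar q\in\Range(B)$ fixed. So $q^k\ne0$ outside a proper affine subspace. In that case $\ip{q^k}{d^{k+1}}=-\|u^k\|^2\ne0$, and hence $d^{k+1}\ne0$.

Now let $S$ be transversal to $d^k\ne0$. Then $q^k\notin\Span\{d^k\}$ outside a proper affine subspace, which gives a momentum step. It remains to exclude finitely many lines. If $d^{k+1}=\lambda l$ for a fixed vector $l\ne0$, then \eqref{gal} gives
\[
\lambda\ip{d^k}l=-\ip{h^k}{r^k},\qquad\lambda\ip{q^k}l=-\|u^k\|^2 .
\]
If $\ip{d^k}l=0$, this forces $\ip{h^k}{r^k}=0$. That is an affine equation in $a$ with nonzero linear part $-\ip{d^k}a$. If $\ip{d^k}l\neq0$, eliminating $\lambda$ gives
\[
\ip{d^k}l\|u^k\|^2-\ip{q^k}l\ip{h^k}{r^k}=0 .
\]
The quadratic part of this polynomial is $\ip{d^k}l\ip{Ba}a-\ip{Ba}l\ip{d^k}a$. By transversality, there is $a\in\Range(A^\top)$ with $a\perp d^k$ and $Ba\ne0$. At this $a$ the quadratic part is nonzero, because $B$ is positive semidefinite.
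\end{proof}

\subsection{Proof of Theorem \ref{thm-alt}}

We begin with (ii). Almost surely, $a^{k+1}$ is generic at every step. By Lemma \ref{lem-gen}, $d^k\ne0$ for all $k\ge1$. Each step $k\geq1$ draws a transversal matrix with conditional probability at least $\pi_0$, so this eventually happens. From then on, the directions are regular and all steps are momentum steps.

We prove (i) in five steps.

\smallskip
\noindent\textbf{Step 1: the approximate reflection.}
Write
\[
b^k=Ax^*+\xi_kg+Ay^k,\qquad y^k:=a^k-A^\dagger(z^k-z^*).
\]
By \eqref{stageI}, Markov's inequality and the Borel--Cantelli lemma, $y^k$ tends to zero geometrically almost surely. By \eqref{xi}, $\log|\xi_k|=o(k)$. Hence $\|y^k\|/|\xi_k|$ also tends to zero geometrically.

If $d^k\ne0$, set $p^k=d^k/\|d^k\|$, $\eta_k=\ip{h^k}g/\|d^k\|$ and $F_k=F(e^k,p^k)$. Lemma \ref{lem-gal} gives
\[
\delta_k:=\ip{p^k}{e^k}=\xi_k\eta_k+\ip{p^k}{y^k}.
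\]
Define the $\mathcal F_k$-measurable quantities
\begin{align*}
\tau_k&:=\delta_k+\xi_{k+1}\eta_k+\ip{p^k}{y^{k+1}}
=\Big(1+\frac{\xi_{k+1}}{\xi_k}\Big)\big(\delta_k-\ip{p^k}{y^k}\big)+\ip{p^k}{y^k+y^{k+1}},\\
\tilde e^k&:=e^k-2\delta_kp^k+\tau_kp^k .
\end{align*}
If $d^k=0$, set $\tilde e^k=e^k$. Let $w^k:=e^{k+1}-\tilde e^k$ and $N_k:=(\|e^k\|^2+\xi_k^2)^{1/2}$.

In a momentum step, \eqref{gal} with $h=h^k$ shows that $w^k\perp p^k$. Moreover $d^{k+1}\ne0$, because $\ip{q^k}{d^{k+1}}=-\|u^k\|^2\ne0$. The second formula for $\tau_k$ gives
\begin{equation}\label{tau}
\big|\|\tilde e^k\|-\|e^k\|\big|\le|\tau_k|=o(N_k/\log^2k).
\end{equation}
We combine this with \eqref{xi} and Lemma \ref{lem-refl}. Almost surely on $\mathcal E$, there is a sequence $\theta_k=o(1/\log^2k)$ such that, for all large $k$,
\begin{align}
F_{k+1}&\ge F_k+\tfrac12\|w^k\|^2-\theta_kN_k^2,\label{Fstep}\\
|N_{k+1}-N_k|&\le\|w^k\|+\theta_kN_k.\label{Nstep}
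\end{align}

\smallskip
\noindent\textbf{Step 2: the corrections are often large.}
Let
\[
\tilde r^k:=A(x^*+\tilde e^k)-b^{k+1}=A(\tilde e^k-y^{k+1})-\xi_{k+1}g .
\]
Both $r^k$ and $\tilde r^k$ are nonzero $\mathcal F_k$-measurable vectors in $V=\Range(A)+\Span\{g\}$. For $v\in V\setminus\{0\}$ and $\tilde v\in V$, define
\[
\psi_S(v,\tilde v):=\frac{|S^\top\tilde v|}{\|A^\top S\|}\ \text{ in case (a)},\qquad
\psi_S(v,\tilde v):=\frac{|\ip{S^\top v}{S^\top\tilde v}|}{\|A^\top S\|\,\|S\|\,\|v\|}\ \text{ in case (b)}.
\]
In a momentum step, \eqref{gal} with $h=s^k$ gives $\ip{q^k}{w^k}=-\ip{s^k}{\tilde r^k}$. Therefore
\begin{equation}\label{wlower}
\|w^k\|\ge|\ip{s^k}{\tilde r^k}|/\|q^k\|\ge\psi_{S_k}(r^k,\tilde r^k).
\end{equation}
Each $\psi_S(v,\cdot)$ is a seminorm, with $\psi_S(v,Ay)\le\|y\|$ and $\psi_S(v,g)\le C$. There is also $c_0>0$ such that $\E[\psi_S(v,\tilde v)^2]\ge c_0\|\tilde v\|^2$ for all $v,\tilde v$. In case (a) this holds because $H$ is positive definite. In case (b) it follows from separation and compactness of the unit sphere of $V$. Hence
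\[
\gamma_*:=\inf\big\{\E[\psi_S(v,Ay)^2]:\ v\in V\setminus\{0\},\ y\in\Range(A^\top),\ \|y\|=1\big\}
\]
is positive. In case (a) it equals $\gamma$.

Call step $k$ \emph{good} if $\psi_{S_k}(r^k,\tilde r^k)^2\ge c_0\|\tilde r^k\|^2$. At least one element of $\Omega$ achieves this, so the conditional probability of a good step is at least $\pi_0$. Let $L_k:=\lceil(2/\pi_0)\log k\rceil$. The probability that $[k,k+L_k)$ contains no good step is at most $k^{-2}$. So, almost surely, this interval contains a good step for every large $k$.

Since $g\notin\Range(A)$, the map $(y,\xi)\mapsto Ay-\xi g$ is injective on $\Range(A^\top)\times\R$. With \eqref{tau}, this gives $\|\tilde r^k\|\ge cN_k$ for large $k$. By \eqref{wlower}, on $\mathcal E$,
\begin{equation}\label{good}
\|w^k\|\ge cN_k\qquad\text{at every sufficiently late good step}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: summing over short intervals.}
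Fix a sample path in $\mathcal E$ with the properties above. Take $k_0$ large, and put $W_k:=\sum_{k_0\le i<k}\|w^i\|^2$. Let $k\ge k_0$ and $L_k\le k'-k\le3L_k$. Set
\[
\bar N=\max_{k\le i\le k'}N_i,\qquad\bar\theta=\sup_{i\ge k}\theta_i=o(L_k^{-2}).
\]
The interval $[k,k')$ contains a good step. By \eqref{good} and \eqref{Nstep},
\[
\bar N\le C\sum_{k\le i<k'}\|w^i\|+3L_k\bar\theta\bar N .
\]
We absorb the last term and apply the Cauchy--Schwarz inequality to get
\begin{equation}\label{Nbar}
\bar N^2\le CL_k(W_{k'}-W_k).
\end{equation}
Now sum \eqref{Fstep} over the interval. The negative terms total at most $3L_k\bar\theta\bar N^2=o(1)(W_{k'}-W_k)$. Thus, uniformly in $k'$ as $k\to\infty$,
\begin{equation}\label{window}
F_{k'}\ge F_k+\big(\tfrac12-o(1)\big)(W_{k'}-W_k).
\end{equation}

\smallskip
\noindent\textbf{Step 4: $F_k$ becomes positive.}
Let $k_{j+1}=k_j+L_{k_j}$ and $\ell_j=L_{k_j}$. Since $k_j=O(j^2)$, we have $\sum_j1/\ell_j=\infty$. By \eqref{window}, \eqref{Nbar} and $N_k^2\ge|F_k|+\xi_k^2$,
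\begin{equation}\label{Fgrow}
F_{k_{j+1}}\ge F_{k_j}+\frac c{\ell_j}\big(|F_{k_j}|+\xi_{k_j}^2\big).
\end{equation}
Condition \eqref{xi} gives $\xi_{k_j}^2/\xi_{k_{j+1}}^2=1+o(1/\ell_j)$. So the numbers $G_j:=F_{k_j}/\xi_{k_j}^2$ satisfy
\[
G_{j+1}\ge G_j+\frac c{2\ell_j}(|G_j|+1)\qquad\text{for large }j .
\]
It follows that $G_j\to+\infty$. By \eqref{Fgrow}, $F_{k_j}$ is eventually positive and increasing. Then \eqref{Nbar} gives $W_{k_{j+1}}-W_{k_j}\ge F_{k_j}/(C\ell_j)$, and so $W_k\to\infty$.

For large $j$ and $k_{j+1}\le k<k_{j+2}$, we have $\ell_j\le k-k_j\le3\ell_j$. Apply \eqref{window} to the intervals $[k_i,k_{i+1})$ with $i<j$, and to $[k_j,k)$. Since $W_k\to\infty$, we obtain
\begin{equation}\label{eW}
\|e^k\|^2\ge F_k\ge\big(\tfrac12-o(1)\big)W_k\to\infty .
\end{equation}

\smallskip
\noindent\textbf{Step 5: the rate.}
On the whole probability space, define
\[
X_k:=\psi_{S_k}\big(r^k,A\tilde e^k/\|\tilde e^k\|\big)^2\in[0,1].
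\]
If $\tilde e^k=0$, replace $\tilde e^k/\|\tilde e^k\|$ by a fixed unit vector in $\Range(A^\top)$. Then $\E_kX_k\ge\gamma_*$. The strong law for bounded martingale differences gives $\liminf_k\frac1k\sum_{i<k}X_i\ge\gamma_*$ almost surely.

On $\mathcal E$, inequality \eqref{wlower} and the boundedness of $\xi_k$ and $y^k$ give $\|w^k\|\ge\sqrt{X_k}\,\|\tilde e^k\|-O(1)$. By \eqref{tau} and \eqref{eW}, $\|w^k\|^2/\|e^k\|^2\ge X_k-o(1)$. Using \eqref{eW} once more,
\[
\frac{W_{k+1}}{W_k}=1+\frac{\|w^k\|^2}{\|e^k\|^2}\cdot\frac{\|e^k\|^2}{W_k}\ge1+\frac{X_k}2-o(1).
\]
By concavity, $\log(1+X/2)\ge X\log\frac32$ for $X\in[0,1]$. Hence $\liminf_k\frac1k\log W_k\ge\gamma_*\log\frac32$, and \eqref{eW} yields \eqref{rate}. \qed

\subsection{Proof of Theorem \ref{thm-all}}

Fix a unit vector $g\in\Null(A^\top)$, and let $\eta_k=\ip{h^k}g/\|d^k\|$ when $d^k\ne0$. We first make $\eta_k$ grow while $x^k$ hardly moves.

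\begin{lemma}\label{lem-pump}
There is $c_1>0$, depending only on $A$ and the sampling distribution, with the following property. If $d^k$ is regular and $\omega>0$, one can choose $b^{k+1}$ before $S_k$ is drawn, with $\|b^{k+1}-Ax^k\|\le\omega$, so that
\begin{itemize}
\item[(i)] for every value of $S_k$, the vector $d^{k+1}$ is regular, $\|d^{k+1}\|\le\omega$, and $\eta_{k+1}^2\ge\eta_k^2-\omega$;
\item[(ii)] for at least one value of $S_k$, we have $1+\eta_{k+1}^2\ge(1+c_1)(1+\eta_k^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$ and $p=d^k/\|d^k\|$. We take
\[
b^{k+1}=Ax^k+\lambda v,\qquad v=v_j+Aa,\qquad v_j=g+j\eta Ap,
\]
with $j\in\{0,1\}$, $\lambda>0$ and $a$ generic. The space $U_k$ does not depend on $\lambda$. By \eqref{gal}, $h^{k+1}$ and $d^{k+1}$ are proportional to $\lambda$. So we may apply Lemma \ref{lem-gen} with $\lambda=1$ and choose $\lambda$ last. In particular, the step is a momentum step and $d^{k+1}$ is regular.

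The map $A^\top$ is injective on $U_k$. Let $P$ be the orthogonal projector onto the plane $A^\top U_k$. Let $\phi$ be the vector in this plane with $\ip{A^\top h}\phi=\ip hg$ for all $h\in U_k$. Taking $h=h^k$ shows that $\phi=\eta p+w$ with $w\perp p$. By \eqref{gal},
\[
d^{k+1}=\lambda(\phi+j\eta p+Pa),\qquad\eta_{k+1}=\ip\phi{d^{k+1}}/\|d^{k+1}\| .
\]
The distance from $\phi$ to $\Span\{d^{k+1}\}$ is at most
\[
\Big\|\phi-\frac{d^{k+1}}{\lambda(1+j)}\Big\|=\frac{\|jw-Pa\|}{1+j}\le\tfrac12\|w\|+\|a\| .
\]
Therefore
\begin{equation}\label{etagain}
\eta_{k+1}^2\ge\eta^2+\tfrac12\|w\|^2-2\|a\|^2 .
\end{equation}

Next, let $\tilde v=g-\eta Ap$ and $C_0=\max_S\|A^\top SS^\top\|$. Taking $h=s^k$ in the definition of $\phi$ gives $\ip{q^k}w=\ip{s^k}{\tilde v}$. Hence
\[
\|w\|\ge\frac{|\ip{S_k^\top v}{S_k^\top\tilde v}|}{C_0\|v\|}.
\]
Let $\lambda_0>0$ be the smallest eigenvalue of $M$. Some $S\in\Omega$ satisfies $\|S^\top\tilde v\|^2\ge\lambda_0\|\tilde v\|^2$. Since $\tilde v=2v_0-v_1$, we can choose $j$ so that $|\ip{S^\top v_j}{S^\top\tilde v}|\ge\lambda_0\|\tilde v\|^2/3$. Since $g\perp Ap$, we have $\|v_j\|\le\|\tilde v\|$ and $\|\tilde v\|^2\ge1+\sigma_{\min}^2(A)\eta^2$. So, for $S_k=S$ and all small generic $a$,
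\[
\|w\|^2\ge\Big(\frac{\lambda_0}{4C_0}\Big)^2\min\{1,\sigma_{\min}^2(A)\}\,(1+\eta^2)=:4c_1(1+\eta^2).
\]
Choose such an $a$ with $2\|a\|^2\le\min\{\omega,c_1\}$, and then choose $\lambda$ small. Both claims follow from \eqref{etagain}.
\end{proof}

If $d^k$ is not regular, we instead take $b^{k+1}=Ax^k+\lambda Aa$ with $a$ generic. The step is again proportional to $\lambda$, so we can ensure that $\|b^{k+1}-Ax^k\|\le\omega$ and $\|d^{k+1}\|\le\omega$ for every value of $S_k$. We refer to either choice as an \emph{$\omega$-step}. The pair $(a,\lambda)$ can be taken as the first suitable element of a fixed countable dense set, so the choices are measurable.

\begin{proof}[Proof of Theorem \ref{thm-all}]
Fix a large integer $K_0$. We construct the errors in successive rounds, each with three phases.

\emph{Phase 1.} Use zero errors until the first time $K\ge K_0$ in this round at which
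\[
\|A\|\|e^K\|+\|z^K-z^*\|\le K^{-3}.
\]
This time is finite almost surely. To see this, take $1<\varrho<1/\max\{\rho_z,1-\gamma/4\}$, and put $Y_k=\varrho^k\|e^k\|^2$ and $Q_k=\max\{\E_kY_{k+1}-Y_k,0\}$. Each $Q_k$ is finite because $\Omega$ is finite. On the event that the phase never ends, Proposition \ref{prop-safe}(i) gives $Q_k\le C\varrho^{k+1}\|z^{k+1}-z^*\|^2$ for all large $k$. By \eqref{stageI}, this is almost surely summable. The Robbins--Siegmund theorem then shows that $Y_k$ is bounded. So $e^k$ and $z^k-z^*$ decay geometrically, which is impossible on that event.

\emph{Phase 2.} For $K\le k<2K$, take $\omega$-steps with $\omega=K^{-4}$.

\emph{Phase 3.} At $k=2K$, take $b^{k+1}=Ax^k+K^{-2}(g+Aa)$, with $a$ generic and $\|a\|\le1$.

The resulting errors are admissible. In Phases 2 and 3 they are given by
\[
\zeta^{k+1}=(b^{k+1}-Ax^k)+Ae^k+(z^{k+1}-z^*).
\]
For $K\le k\le2K$, we have $\|e^k\|\le\|e^K\|+K^{-3}$ and $\|z^{k+1}-z^*\|\le\|z^K-z^*\|$. So the errors of one round have total size at most $CK^{-2}$. Different rounds have different values of $K$. Hence $\sum_k\|\zeta^k\|\le C\sum_{K\ge K_0}K^{-2}\le\varepsilon$ if $K_0$ is large.

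Call a draw in Phase 2 \emph{favorable} in the following cases: $d^k=0$; or $d^k$ is nonzero but not regular, and $S_k$ is transversal to it; or $d^k$ is regular and Lemma \ref{lem-pump}(ii) holds. Each draw is favorable with conditional probability at least $\pi_0$. So, if $K_0$ is large, a round has at least $\pi_0K/2$ favorable draws with conditional probability at least $1/2$. By the conditional Borel--Cantelli lemma, this happens in infinitely many rounds almost surely.

Consider such a round. By Lemma \ref{lem-gen}, the direction is regular after at most two favorable draws. By Lemma \ref{lem-pump}, it then stays regular, and
\[
1+\eta_{2K}^2\ge(1-K^{-4})^K(1+c_1)^{\pi_0K/2-2}.
\]
The step in Phase 3 is a momentum step. Condition \eqref{gal} with $h=h^{2K}$ gives
\[
\|e^{2K}\|+\|e^{2K+1}\|\ge\|d^{2K+1}\|\ge\frac{|\ip{d^{2K}}{d^{2K+1}}|}{\|d^{2K}\|}\ge K^{-2}\big(|\eta_{2K}|-1\big).
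\]
The theorem follows with $\kappa=\frac{\pi_0}8\log(1+c_1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-prox}}

Write $\ip{h}{h'}_\mu=\ip{A^\top h}{A^\top h'}+\mu\ip h{h'}$, and let $\|\cdot\|_\mu$ be the associated norm. Put $h=h^{k+1}$ and $\nu=b^{k+1}-Ax^*=z^*-\tilde z^{k+1}$, so that $Ae^k=r^k+\nu$. Optimality in \eqref{prox} gives
\[
\ip h{r^k}=-\|h\|_\mu^2,\qquad\ip{s^k}h_\mu=-\|u^k\|^2 .
\]
By the first identity,
\begin{align*}
\|e^{k+1}\|^2&=\|e^k\|^2+2\ip h{r^k+\nu}+\|A^\top h\|^2\\
&=\|e^k\|^2-\|h\|_\mu^2-\mu\|h\|^2+2\ip h\nu
\le\|e^k\|^2-\|h\|_\mu^2+\|\nu\|^2/\mu .
\end{align*}
The second identity and the Cauchy--Schwarz inequality give
\[
\|h\|_\mu^2\ge\frac{\|u^k\|^2}{\|A^\top S_k\|^2+\mu\|S_k\|^2}.
\]
Since $H_\mu\preceq I/\mu$ and $e^k\in\Range(A^\top)$, it follows that
\[
\E_k\|h\|_\mu^2\ge\|H_\mu^{1/2}(Ae^k-\nu)\|^2\ge(1-\theta)\gamma_\mu\|e^k\|^2-\Big(\frac1\theta-1\Big)\frac{\|\nu\|^2}\mu .
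\]
This proves \eqref{proxbound}.

For (i), take expectations in \eqref{proxbound}, use \eqref{stageI}, and let $\theta\to0$ in the resulting bound on the convergence factor. For (ii), take $\theta=1/2$ and note that $\limsup_k\E\|\tilde z^k-z^*\|^2\le\varepsilon^2$. For (iii), we have $\sum_k\|\tilde z^k-z^*\|^2<\infty$ almost surely, so the Robbins--Siegmund theorem gives $\sum_k\|e^k\|^2<\infty$. \qed

\end{document}
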